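\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Rk}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\T}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Gaussian equivalence or recovery of the ties: a phase transition for maxima of fractional Brownian motions and noisy Brown--Resnick processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum on $[0,1]$ of two fractional Brownian motions with Hurst index $H$, correlation $\rho\in(-1,1)$ and independent Gaussian starting points. There is a critical value $\rho_*(H)\in(-1,1]$. If $\rho\ge\rho_*(H)$, the law of the maximum is equivalent to the Gaussian law of either component. If $\rho<\rho_*(H)$, one path of the maximum determines the set of times at which the components meet. We prove that $\rho_*(H)<1$ if and only if $H>1/2$, and that $\rho_*(H)\to1$ both as $H\downarrow1/2$ and as $H\uparrow1$. The same threshold governs the logarithm of a fractional Brown--Resnick process observed with an independent fractional Brownian noise of the same index. Without noise, the ties can be recovered when $H\le1/2$ and when $H$ is close to $1/2$ or to $1$. For the remaining $H$ we do not decide which of the two phases contains the noise-free process.
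\end{abstract}

\section{Introduction}

A max-stable process is the upper envelope of countably many random functions, often called storms. An observer sees the envelope, but not the \emph{ties}, the times at which two storms share the lead. Robert (2020) found a trace of the ties in high-frequency data. For Brown--Resnick processes driven by Brownian motions, and already for the maximum of two independent Brownian motions, the central limit theorem for power variations has a bias made of local times carried by the ties. For planar fields with Hurst index below $1/2$, Chenavier and Robert (2022, 2025a,b) showed that such local times dominate the fluctuations of squared increments and of composite likelihood estimators.

These results concern particular statistics. Behind them lies a question about the law itself, which determines what any fixed-domain method can achieve. Can one path of a maximum of Gaussian processes be told apart from a Gaussian path, and can the ties be read from it? For storms of Hurst index $H$, the ties affect a proportion of order $n^{-H}$ of $n$ increments. This has to be compared with the central limit scale $n^{-1/2}$. The Brownian case is therefore a borderline case, and for $H>1/2$ the bias gives no answer.

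We show that there are exactly two possibilities, separated by a sharp threshold in the correlation between the storms. Either the maximum is equivalent in law to a Gaussian process, or its whole set of ties is a function of its path. The first phase exists if and only if $H>1/2$. In that phase every almost sure property of the Gaussian path is shared by the maximum, although the maximum switches between storms on a fractal set. The second phase is larger than power variations suggest: for every fixed correlation it contains values of $H$ above $1/2$, and all values near $1$. For Brown--Resnick processes, correlation between storms amounts to an additive Gaussian term, such as the latent location process of hierarchical models for extremes (Davison, Padoan and Ribatet (2012)).

We know of no earlier equivalence theorem for such maxima. The tie set is the boundary set of the tessellation of Dombry and Kabluchko (2018). Podolskij and Rosenbaum (2018) estimate the local time of a fractional Brownian motion that is observed directly. Cheridito (2001) found the threshold $H=3/4$ for hiding a fractional Brownian motion behind a Brownian motion, in a problem where both laws are Gaussian.

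Several ideas come from other subjects. Bounding a likelihood ratio through the intersection of two independent hidden sets, and detecting a hidden set by scanning along paths, appear in Arias-Castro, Cand\`es, Helgason and Zeitouni (2008) and in Berger and Peres (2013). Random shifts that preserve absolute continuity without lying in the Cameron--Martin space are studied by Shamov (2016). The value $1/2$ plays the role of the Harris criterion for pinning models (Giacomin, Lacoin and Toninelli (2010)), and equivalence at the critical point parallels a theorem of Junk and Lacoin (2024) on directed polymers. The difficulty specific to our problem is that the hidden set is created by the observed process, and is not independent of it. We handle this with an orthogonal expansion of the likelihood ratio, in the spirit of Hoeffding (1948), indexed by antichains of dyadic intervals.

Section 2 defines the models and the two phases. Section 3 states the results, first for two processes and then for Brown--Resnick processes. The proofs are in the Appendix.

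\section{Setting, definitions and assumptions}

Let $H\in(0,1)$. A fractional Brownian motion (fBm) is a continuous centered Gaussian process $B$ on $\R$ with $B(0)=0$ and $\E(B(t)-B(u))^2=|t-u|^{2H}$. The letters $\zeta,\zeta_1,\zeta_2,\dots$ denote standard normal variables, independent of each other and of everything else. We write $X\ll Y$ if the law of $X$ is absolutely continuous with respect to that of $Y$, and $X\sim Y$ if the two laws are equivalent. Laws are taken on $C[0,1]$ unless another interval is named. Both relations are preserved by measurable maps and by the addition of an independent process. For a path $y$ we put $y^\circ=y-y(0)$.

The first model is the maximum of two fBms with correlation $\rho\in(-1,1)$. With $B_0$ and $B$ independent fBms, let
\begin{equation}\label{two}
M=(\zeta_1+B_+)\vee(\zeta_2+B_-),\qquad B_\pm=\sqrt{\tfrac{1+\rho}2}\,B_0\pm\sqrt{\tfrac{1-\rho}2}\,B .
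\end{equation}
The random starting points avoid a tie at the known time $0$. The Gaussian counterpart of $M$ is $M^G=\zeta+B$.

For the second model, let $R_1>R_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $r^{-2}dr$. Let $B_0,B_1,\dots$ be independent fBms, independent of these points, and let $\sigma>0$. The Brown--Resnick process $\eta$ (Brown and Resnick (1977), Kabluchko, Schlather and de Haan (2009)) is given by
\[
\log\eta(t)=\bigvee_{i\ge1}Z_i(t)-\tfrac12\sigma^2t^{2H},\qquad Z_i=\log R_i+\sigma B_i .
\]
For a noise level $a\ge0$, the observed process and its Gaussian counterpart are
\begin{equation}\label{BR}
X=\log\eta+a\sigma B_0,\qquad X^G=\zeta+\sigma\sqrt{1+a^2}\,B .
\end{equation}

In either model, the \emph{tie set} $\T$ is the closed set of $t\in[0,1]$ at which the maximum is attained by at least two indices. Both $\{\T=\emptyset\}$ and $\{\T\ne\emptyset\}$ have positive probability. For $Y=M$ or $Y=X$ we consider two properties.

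\begin{itemize}
\item[(E)] \emph{Equivalence:} $Y\sim Y^G$.
\item[(R)] \emph{Recovery:} there is a measurable map $\cR$ from $C[0,1]$ to the closed subsets of $[0,1]$ such that $\cR(Y)=\T$ and $\cR(Y^G)=\emptyset$ almost surely.
\end{itemize}

The map $\cR$ may depend on the parameters of the model. Under (R), the law of $Y$ restricted to $\{\T\neq\emptyset\}$ is singular with respect to the law of $Y^G$. Hence (E) and (R) exclude each other.

\section{Equivalence and recovery for maxima of fractional Brownian motions}

\subsection{The maximum of two correlated fractional Brownian motions}

Since $x\vee y=(x+y)/2+|x-y|/2$, the process $M$ is a Gaussian process plus an independent reflected one. For $c\ge0$ we write $v=\sqrt{1+c^2}$, and we say that the pair $(H,c)$ is \emph{hidden} if
\[
\big(cB_0+|\zeta+B|\big)^\circ\ll vB .
\]
Model \eqref{two} corresponds to $c^2=(1+\rho)/(1-\rho)$, that is, to $v^2=2/(1-\rho)$. The following proposition is the main step of the paper.

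\begin{Prop}\label{Pac}
If $H>1/2$, then $(H,c)$ is hidden for all sufficiently large $c$.
\end{Prop}

The next one goes in the opposite direction.

\begin{Prop}\label{Psing}
There is an absolute constant $C$ such that $(H,c)$ is not hidden in each of the following cases:
\begin{itemize}
\item[(i)] $H\le1/2$;
\item[(ii)] $1/2<H\le2/3$ and $Cv^4(2H-1)\le1$;
\item[(iii)] $H\ge1/2$ and $Cv^2(1-H)\le1$;
\item[(iv)] $c=0$.
\end{itemize}
Moreover, the pairs that are not hidden form an open subset of $(0,1)\times[0,\infty)$.
\end{Prop}

A zero--one argument turns any failure of absolute continuity into recovery of the whole tie set. This gives the phase transition.

\begin{Th}\label{Ttwo}
There is a lower semicontinuous function $\rho_*:(0,1)\to(-1,1]$ such that, for every $H\in(0,1)$ and $\rho\in(-1,1)$, the process $M$ satisfies (E) if $\rho\ge\rho_*(H)$ and (R) if $\rho<\rho_*(H)$. For $H\le1/2$ we have $\rho_*(H)=1$. For $H>1/2$ we have, with an absolute constant $C$,
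\begin{equation}\label{bounds}
0<1-\rho_*(H)\le C\min\big(\sqrt{2H-1},\,1-H\big).
\end{equation}
\end{Th}

Thus both phases occur for every $H>1/2$, the critical correlation belongs to phase (E), and the critical curve is not monotone in $H$.

\subsection{The logarithm of the Brown--Resnick process}

In model \eqref{BR} the number of storms that take the lead is unbounded. The threshold is nevertheless the one for two storms, and it does not depend on $\sigma$.

\begin{Th}\label{TBR}
Let $H\in(0,1)$, $\sigma>0$ and $a\ge0$. The process $X$ satisfies (E) if $a^2/(1+a^2)\ge\rho_*(H)$, and it satisfies (R) otherwise. In particular, (R) holds at every noise level when $H\le1/2$, and (E) holds for all large $a$ when $H>1/2$.
\end{Th}

\begin{Cor}\label{Cor}
(a) There is $\varepsilon_0>0$ such that the noise-free process $\log\eta$ satisfies (R) for all $H\in(0,\frac12+\varepsilon_0)\cup(1-\varepsilon_0,1)$.

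(b) Let $H>1/2$, and let $B'$ be an independent fBm of index $H'<H$. Then, for every $\varepsilon>0$,
\[
\log\eta+\varepsilon B'\sim\zeta+\sigma B+\varepsilon B'.
\]
\end{Cor}

\begin{Rk}\rm
Convergence in probability and stable convergence are preserved by an absolutely continuous change of measure. In phase (E), every consistency result and every stable limit theorem for statistics of the Gaussian path therefore holds for the maximum, with no additional bias. On the other hand, the processes of Robert (2020) are deterministic time changes of $\eta$ with $H=1/2$. By Corollary \ref{Cor}(a), their ties are determined by the path.
\end{Rk}

\begin{Rk}\rm
We do not compute $\rho_*(H)$ for $H>1/2$, and we do not know its sign for intermediate values of $H$. For those values the noise-free Brown--Resnick process satisfies exactly one of (E) and (R), but we cannot say which. Also, $\cR$ uses the continuous path and is built from a null set, so it gives no rate for discrete observations.
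\end{Rk}

\section{Appendix}

The letter $C$ stands for finite constants. They may depend on $H$ unless they are called absolute. We write $\|\cdot\|_u$ for the norm of the Sobolev space $W^{u,2}(\R)$, and $\cH=W^{H+1/2,2}(\R)$. Besides standard facts on Gaussian measures, we use three published results.

\begin{itemize}
\item[(F1)] For $1<u<3/2$ there is $C_u$ such that $\||f|\|_u\le C_u\|f\|_u$ for all real $f\in W^{u,2}(\R)$ (Bourdaud and Meyer (1991), Oswald (1992)).
\item[(F2)] Let $X_1,\dots,X_m$ be jointly Gaussian centered vectors and let $p\ge1$. Suppose that their joint covariance matrix is at most $p$ times its block diagonal part. Then $\E\prod f_i(X_i)\le\prod(\E f_i(X_i)^p)^{1/p}$ for all measurable $f_i\ge0$ (Chen, Dafnis and Paouris (2015), Theorem 1).
\item[(F3)] The occupation measure of an fBm on $[0,1]$ is almost surely absolutely continuous (see Geman and Horowitz (1980)).
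\end{itemize}

\subsection{A decomposition into dyadic cells}

We use the usual white noise decomposition by scales. Let $\phi\ge0$ be smooth, nonzero and supported in $[-1,1]$, and let $W$ be a white noise on $\R\times(0,\infty)$. The process
\begin{equation}\label{wn}
B(t)=\iint\Big[\phi\Big(\frac{t-x}r\Big)-\phi\Big(\frac{-x}r\Big)\Big]r^{H-1}\,W(dx,dr)
\end{equation}
is $H$-self-similar and has stationary increments. We multiply $\phi$ by a constant so that it is an fBm.

A \emph{cell} of level $j\ge0$ is an interval $Q=[k2^{-j},(k+1)2^{-j})$ with $k\in\mathbb Z$. We write $j(Q)$ for its level, $\ell_Q$ for its length and $x_Q$ for its center, and we set $T_Qf(t)=\ell_Q^Hf((t-x_Q)/\ell_Q)$. Define
\[
G_Q(t)=\iint_{Q\times(\ell_Q/2,\,\ell_Q]}\phi\Big(\frac{t-x}r\Big)r^{H-1}\,W(dx,dr)=T_Qg_Q(t).
\]
The $g_Q$ are i.i.d.\ smooth centered Gaussian functions supported in $[-3/2,3/2]$. Put $\xi_Q=\|g_Q\|_{C^2}$. By Fernique's theorem, $\E e^{\delta\xi_Q^2}<\infty$ for small $\delta>0$. Let
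\[
U^{(J)}=\sum_{j(Q)\ge J}G_Q,\qquad U=U^{(0)},\qquad D_J=U-U^{(J)} .
\]
Almost surely, these series converge absolutely and locally uniformly. The process $U^{(J)}$ is stationary, $2^{JH}U^{(J)}(2^{-J}\cdot)$ has the law of $U$, and $D_J$ is smooth and independent of $U^{(J)}$. For copies $U_0,U_1,\dots$ of $U$ we write $G_{i,Q}$, $\xi_{i,Q}$ and $D_{i,J}$. Finally, let $K$ be the Hilbert space $W_0^{2,2}(-2,2)$.

\begin{Lem}\label{Lbasic}
(a) The Cameron--Martin space of $U^{(J)}$ is $\cH$, with an equivalent norm. On a compact interval, $f+U^{(J)}\sim U$ for every random $C^2$ function $f$ independent of $U^{(J)}$.

(b) $\zeta+B\sim U$ on $[0,1]$, and $B\sim U$ on $[1,2]$.

(c) For finitely many $f_Q\in K$, we have $\|\sum T_Qf_Q\|_{\cH}^2\le C\sum\|f_Q\|_K^2$.
\end{Lem}

\noindent\emph{Proof.} (a) The spectral density of $U^{(J)}$ is proportional to $\int_0^{2^{-J}}r^{2H}|\hat\phi(r\omega)|^2dr$, which is comparable to $(1+|\omega|)^{-1-2H}$. This identifies the Cameron--Martin space. A $C^2$ function on a compact interval extends to an element of $\cH$. Conditioning on $f$ gives $f+U^{(J)}\sim U^{(J)}$, and the case $f=D_J$ gives $U\sim U^{(J)}$.

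(b) By \eqref{wn}, $B=U^{(1)}-U^{(1)}(0)+f$, where $f$ is smooth and independent of $U^{(1)}$. Given $(U^{(1)},f)$, the variable $\zeta-U^{(1)}(0)$ has a positive density. Hence $\zeta+B\sim U^{(1)}+f+\zeta\sim U$. On $[1,2]$, the process $U^{(1)}$ is independent of $U^{(1)}(0)$, so (a) applies directly.

(c) Let $F_j$ be the sum of the terms of level $j$, and let $b_j^2=\sum_{j(Q)=j}\|f_Q\|_K^2$. By scaling and bounded overlap, $\|F_j\|_u\le C2^{j(u-H-1/2)}b_j$ for $u=0$ and $u=2$. By interpolation this holds for all $u\in[0,2]$. For $j\le k$ we get
\[
|\langle F_j,F_k\rangle_{\cH}|\le\|F_j\|_{H+1}\|F_k\|_H\le C2^{-(k-j)/2}b_jb_k ,
\]
and summation gives the claim. \eop

By (b), the pair $(H,c)$ is hidden if and only if $(cU_0+|U|)^\circ\ll(vU)^\circ$, where $U_0$ is independent of $U$. If the law of a process $Y$ is quasi-invariant under the addition of constants, then $Y\sim Y+\zeta\sim Y^\circ+\zeta$. Therefore, by (a),
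\begin{equation}\label{hid}
\text{for }c>0,\qquad (H,c)\text{ is hidden}\iff cU_0+|U|\ll vU .
\end{equation}

\subsection{Proof of Proposition \ref{Pac}}

We write $|U|$ as a copy of $U$ plus corrections attached to the cells near the zeros of $U$. We then show that the corrections are hidden by the noise even when each cell is observed separately.

\medskip\noindent\textbf{Step 1) One noise for each cell.} Let $n_Q$ be i.i.d.\ centered Gaussian elements of $\{y\in C[-2,2]:y(\pm2)=0\}$ with Cameron--Martin space $K$, independent of $(g_Q)$. Put $V=\sum_QT_Qn_Q$.

The standard deviation of a linear functional is its supremum over the unit ball of the Cameron--Martin space. By Lemma \ref{Lbasic}(a) and (c), the covariance of $V$ is therefore at most $C_0$ times that of $U$, for some constant $C_0$. So for $c=b\sqrt{C_0}$, the process $cU_0$ has the law of $bV$ plus an independent continuous Gaussian process. By \eqref{hid}, it suffices to prove that
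\begin{equation}\label{goal}
bV+|U|\ll bV+U\qquad\text{for all large }b\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 2) Decomposition of $|U|$.} Write $P\prec Q$ if $\ell_P>\ell_Q$ and $|x_P-x_Q|\le16(\ell_P-\ell_Q)$. This is a strict partial order on cells, and
\begin{equation}\label{order}
\ell_P>\ell_Q\ \text{ and }\ |x_P-x_Q|\le8\ell_P\quad\Longrightarrow\quad P\prec Q .
\end{equation}
Let $I_Q=\{t:|t-x_Q|\le4\ell_Q\}$ and $J_Q=\{t:|t-x_Q|\le13\ell_Q\}$. By \eqref{order}, we have $P\prec Q$ whenever $\ell_P>\ell_Q$ and the support of $G_P$ meets $J_Q$.

Put $s_Q=1$ if $D_{j(Q)}(x_Q)\ge0$ and $s_Q=-1$ otherwise, and let $w_Q=s_Qg_Q$. The sign $s_Q$ depends only on $(g_P)_{P\prec Q}$. By symmetry and induction on the level, the $w_Q$ are i.i.d.\ with the law of $g_Q$. By the same induction, $g_Q$ is a function of $(w_P)_{P\preceq Q}$.

Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. Let $\chi_Q(t)=\chi((t-x_Q)/\ell_Q)$ and $s_j=\sum_{j(Q)=j}s_Q\chi_Q$. Then $|s_j|\le1$, and $s_j(t)D_j(t)=|D_j(t)|$ unless $D_j$ vanishes within distance $2^{-j}$ of $t$. Since $D_j\to U$ locally uniformly, it follows that $s_jD_j\to|U|$ uniformly on $[0,1]$. For $j\ge1$,
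\[
s_jD_j-s_{j-1}D_{j-1}=\sum_{j(P)=j-1}s_PG_P+\Phi_j,\qquad
\Phi_j=(s_j-s_{j-1})D_{j-1}+\sum_{j(P)=j-1}(s_j-s_P)G_P .
\]
Let $\mathcal Q$ be the set of cells with $j(Q)\ge1$ and $\operatorname{dist}(x_Q,[0,1])\le\ell_Q$. For $Q\in\mathcal Q$, define $m_Q\in K$ by $T_Qm_Q=\chi_Q\Phi_{j(Q)}$. For the other cells put $m_Q=0$. Since $D_0=0$, summing level by level gives
\begin{equation}\label{dec}
|U|=\sum_QT_Q(w_Q+m_Q)\qquad\text{on }[0,1].
\end{equation}

Fix $Q\in\mathcal Q$, of level $j$ and length $\ell$. Every sign that occurs in $\chi_Q\Phi_j$ is the sign of $D_j$ or of $D_{j-1}$ at a point of $I_Q$. Hence $m_Q$ is a function of $(w_P)_{P\prec Q}$. Also, $m_Q=0$ if $D_j$ and $D_{j-1}$ have one and the same strict sign on $I_Q$. So $m_Q=0$ outside the event
\[
\Omega_Q=\Big\{\min_{I_Q}|D_j|\le\max_{I_Q}|D_j-D_{j-1}|\Big\}.
\]
Define
\[
p_Q=\ell^{1-H}|D_j'(x_Q)|,\qquad \kappa_Q=\sum_{P\prec Q}(\ell/\ell_P)^{2-H}\xi_P,\qquad \theta_Q=(p_Q+\kappa_Q)\I_{\Omega_Q},
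\]
and put $\theta_Q=0$ for $Q\notin\mathcal Q$. On $J_Q$ we have $|D_j''|\le\ell^{H-2}\kappa_Q$. Moreover $\xi_P\le4\kappa_Q$ for every $P\prec Q$ of level $j-1$. On $\Omega_Q$ there is thus a point $z\in I_Q$ with $|D_j(z)|\le C\ell^H\kappa_Q$, and Taylor's formula gives
\begin{equation}\label{taylor}
|D_j(t)-D_j'(x_Q)(t-z)|\le C\ell^H\kappa_Q,\qquad t\in J_Q .
\end{equation}
With the Leibniz rule, this yields
\begin{equation}\label{size}
\|m_Q\|_K\le C\theta_Q,\qquad\text{and}\qquad \ell^{-H}|D_j(x_Q)|\le C\theta_Q\ \text{ on }\Omega_Q .
\end{equation}

\medskip\noindent\textbf{Step 3) A pathwise energy bound.} Let $\tau$ be a finite set of cells such that $P\prec Q\in\tau$ implies $P\in\tau$. We claim that
\begin{equation}\label{energy}
\sum_{Q\in\tau}\theta_Q^2\le C\sum_{Q\in\tau}\xi_Q^2 ,
\end{equation}
with $C$ independent of $\tau$.

A cell has at most $33$ predecessors at each level. By the Cauchy--Schwarz inequality,
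\[
\kappa_Q^2\le C\sum_{P\prec Q}(\ell_Q/\ell_P)^{3-2H}\xi_P^2 .
\]
A cell $P$ has at most $C2^k$ successors of level $j(P)+k$, and $3-2H>1$. Hence $\sum_\tau\kappa_Q^2\le C\sum_\tau\xi_Q^2$.

To bound the slopes $p_Q$, let $f=\sum_{P\in\tau}G_P$. For $Q\in\tau\cap\mathcal Q$, of level $j$ and length $\ell$, all the terms of $D_j$ that do not vanish on $J_Q$ occur in $f$. Therefore $|f-D_j|\le C\ell^Hr_Q$ on $J_Q$, where
\[
r_Q=\sum_{k\ge0}2^{-kH}\max\{\xi_P:\ P\in\tau,\ j(P)=j+k,\ |x_P-x_Q|\le15\ell\}
\]
and $\max\emptyset=0$. A given $P$ occurs here for at most $C$ cells $Q$ of each level. So $\sum_\tau r_Q^2\le C\sum_\tau\xi_Q^2$, again by the Cauchy--Schwarz inequality.

Write $\Delta_h^2F(t)=F(t+h)+F(t-h)-2F(t)$. Suppose that $\Omega_Q$ holds, and let $t\in Q$ and $h\in[6\ell,12\ell)$. Then $t\pm h\in J_Q$, and
\[
\Delta_h^2|\cdot-z|(t)=2(h-|t-z|)\ge3\ell .
\]
By \eqref{taylor}, $|f|$ differs from $|D_j'(x_Q)|\,|\cdot-z|$ by at most $C\ell^H(\kappa_Q+r_Q)$ on $J_Q$. Consequently
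\[
3\ell^Hp_Q\le\big|\Delta_h^2|f|(t)\big|+C\ell^H(\kappa_Q+r_Q).
\]
We square this inequality and average it over the rectangle $Q\times[6\ell,12\ell)$. These rectangles are disjoint, so
\[
\sum_{Q\in\tau\cap\mathcal Q}p_Q^2\I_{\Omega_Q}\le C\int_\R\int_0^\infty\frac{\big|\Delta_h^2|f|(t)\big|^2}{h^{2+2H}}\,dh\,dt+C\sum_{Q\in\tau}\xi_Q^2 .
\]
By Plancherel's formula, the integral is at most $C\||f|\|_\cH^2$. Since $1<H+1/2<3/2$, (F1) and Lemma \ref{Lbasic}(c) bound it by $C\sum_\tau\xi_Q^2$. This proves \eqref{energy}.

\medskip\noindent\textbf{Step 4) An orthogonal expansion.} Let $\mu$ be the law of $bn_Q$, let $\nu$ be the law of $bn_Q+w_Q$, and let $\nu^\otimes$ be the product of copies of $\nu$ over all cells. Put
\[
y_Q=bn_Q+w_Q+m_Q .
\]
Consider the measurable map $(y_Q)\mapsto\sum_QT_Qy_Q$, summed level by level on $[0,1]$. By \eqref{dec}, it sends our family to $bV+|U|$. It sends $\nu^\otimes$ to the law of $bV+U$. So \eqref{goal} will follow if the law of $(y_Q)$ is absolutely continuous with respect to $\nu^\otimes$.

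For $x\in K$, let $e_x$ be the density of $bn_Q+x$ with respect to $\mu$, in a jointly measurable version. The Cameron--Martin formula gives
\[
\int e_x^2\,d\mu=e^{\|x\|_K^2/b^2},\qquad \frac{e_x+e_{-x}}2\ge e^{-\|x\|_K^2/(2b^2)} .
\]
By the symmetry of $w_Q$ and Jensen's inequality, $q:=d\nu/d\mu=\E e_{w_Q}\ge e^{-C/b^2}$. Since $e^{u/b^2}-1\le b^{-1}e^{u/b}$ for $u\ge0$, we obtain
\begin{equation}\label{cell}
\Big\|\frac{e_x}q\Big\|_{L^2(\nu)}\le e^{(C+\|x\|_K^2)/b},\qquad
\Big\|\frac{e_x-e_{x'}}q\Big\|_{L^2(\nu)}\le\frac2{\sqrt b}\,e^{(C+\|x\|_K^2+\|x'\|_K^2)/b}.
\end{equation}

For a set $A$ of cells, let $\tau(A)=\{P:P\preceq Q\text{ for some }Q\in A\}$. Let $\mathcal Q_J$ be the finite set of cells of $\mathcal Q$ with level at most $J$. Let $y^J$ be the family $(y_Q)$ with $m_Q$ replaced by $0$ for $Q\notin\mathcal Q_J$. Its density with respect to $\nu^\otimes$ is
\[
L_J(y)=\E\prod_{Q\in\tau(\mathcal Q_J)}\frac{e_{w_Q+m_Q}}q(y_Q),
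\]
where the expectation is over $(w_Q)$.

Write $e_{w_Q+m_Q}=e_{w_Q}+(e_{w_Q+m_Q}-e_{w_Q})$ and expand the product. The terms are indexed by the set $A'\subset\mathcal Q_J$ of cells at which the difference is chosen. For $Q\notin\tau(A')$, the variable $w_Q$ occurs only in the factor $e_{w_Q}/q$, whose expectation is $1$. We group the terms according to the set $A$ of maximal elements of $A'$. This gives $L_J=\sum_AL^A$, where $A$ ranges over the antichains of $\mathcal Q_J$, and
\[
L^A(y)=\E\Big[\prod_{Q\in A}\frac{e_{w_Q+m_Q}-e_{w_Q}}q(y_Q)\prod_{Q\in\tau(A)\setminus A}\frac{e_{w_Q+m_Q}}q(y_Q)\Big],\qquad L^\emptyset=1 .
\]
The function $L^A$ depends only on $(y_Q)_{Q\in\tau(A)}$. For each $Q\in A$, its integral against $\nu(dy_Q)$ is zero. If $A$ and $\tilde A$ are distinct antichains, then $A\not\subset\tau(\tilde A)$ or $\tilde A\not\subset\tau(A)$. Hence \emph{the functions $L^A$ are orthogonal in $L^2(\nu^\otimes)$}.

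By Minkowski's integral inequality, \eqref{cell}, \eqref{size} and \eqref{energy},
\begin{equation}\label{mink}
\|L^A\|_{L^2(\nu^\otimes)}\le\Big(\frac2{\sqrt b}\Big)^{|A|}\,\E\Big[\exp\Big(\frac Cb\sum_{Q\in\tau(A)}(1+\xi_Q^2)\Big)\prod_{Q\in A}\I_{\Omega_Q}\Big].
\end{equation}

\medskip\noindent\textbf{Step 5) Estimate of one term.} Let $A=\{Q_1,\dots,Q_n\}\subset\mathcal Q$ be an antichain, with levels $j_i$, lengths $\ell_i$ and centers $x_1<\dots<x_n$. Put $d_1=2$ and $d_i=x_i-x_{i-1}\le2$ for $i\ge2$. Let $u_i=d_i/\ell_i$. By \eqref{order},
\begin{equation}\label{gap}
d_i\ge\max(\ell_{i-1},\ell_i),\qquad i\ge2 .
\end{equation}

i) We first bound the size of $\tau(A)$. Its cells of level $k$ lie in the union of the intervals $[x_i-17\cdot2^{-k},x_i+17\cdot2^{-k}]$ over the $i$ with $\ell_i\le2^{-k}$. If $d_i<2^{-k}$, then by \eqref{gap} the index $i-1$ also occurs in this union. So the $i$-th interval adds at most $34\min(2^{-k},d_i)$ to the length of the union. Summing over $k$, we get
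\begin{equation}\label{hull}
|\tau(A)|\le34\sum_{i=1}^n\ \sum_{k:\,2^{-k}\ge\ell_i}\min(1,2^kd_i)\le C\sum_{i=1}^n(1+\log u_i).
\end{equation}

ii) Put $N_i=\ell_i^{-H}D_{j_i}(x_i)$ and $\mathcal I=\{i:u_i\ge8\}$. For $i\in\mathcal I$, consider the white noise on the region
\[
\{(x,r):|x-x_i|\le r,\ d_i/8<r\le d_i/4\}.
\]
It contributes to $N_i$, but not to $N_1,\dots,N_{i-1}$. The conditional variance of $N_i$ given these variables is therefore at least $u_i^{2H}/C$. For $0<\beta<1$, a Gaussian variable $N$ with any mean satisfies $\E|N|^{-\beta}\le C_\beta(\operatorname{Var}N)^{-\beta/2}$. Conditioning successively from right to left, we get
\begin{equation}\label{lnd}
\E\prod_{i\in\mathcal I}|N_i|^{-\beta}\le C_\beta^n\prod_{i=1}^nu_i^{-\beta H}.
\end{equation}

iii) Since $H>1/2$, we can fix $\alpha<1$ and $p>1$ such that $\alpha H>1/2$ and $\alpha p<1$. Let $p'$ be the exponent conjugate to $p$. For every $\delta>0$, \eqref{size} gives
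\[
\I_{\Omega_{Q_i}}\le(C\theta_{Q_i})^\alpha|N_i|^{-\alpha}\le C_\delta\,e^{\delta\theta_{Q_i}^2}|N_i|^{-\alpha}.
\]
We use this bound for $i\in\mathcal I$ and drop the other indicators. Take $b\ge1/\delta$. By \eqref{energy}, H\"older's inequality and \eqref{lnd}, the expectation in \eqref{mink} is at most
\[
C_\delta^n\,\big(\E e^{Cp'\delta(1+\xi_Q^2)}\big)^{|\tau(A)|/p'}\prod_{i=1}^nu_i^{-\alpha H}.
\]
For small $\delta$ the middle factor is at most $e^{C\delta|\tau(A)|}$. By \eqref{hull}, this is at most $C^n\prod_iu_i^{C_1\delta}$, where $C_1$ does not depend on $\delta$. We fix $\delta$ so small that $\gamma:=2(\alpha H-C_1\delta)>1$. For all $b\ge1/\delta$ we then have
\begin{equation}\label{term}
\|L^A\|_{L^2(\nu^\otimes)}^2\le\Big(\frac Cb\Big)^n\prod_{i=1}^n\Big(\frac{\ell_i}{d_i}\Big)^\gamma .
\end{equation}

\medskip\noindent\textbf{Step 6) Summation.} Fix $0<\beta<\gamma-1$. For a cell $P$, let $\sum^P_Q$ denote the sum over the cells $Q$ with $x_Q-x_P\ge\max(\ell_P,\ell_Q)$. Summing first over positions and then over dyadic lengths $\ell$, we find
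\[
{\sum_Q}^P\Big(\frac{\ell_Q}{x_Q-x_P}\Big)^\gamma\ell_Q^{-\beta}\le C\sum_\ell\min\big(1,(\ell/\ell_P)^{\gamma-1}\big)\,\ell^{-\beta}\le C\ell_P^{-\beta}.
\]
Also $\sum_{Q\in\mathcal Q}\ell_Q^{\gamma-\beta}<\infty$. We multiply the right side of \eqref{term} by $\ell_n^{-\beta}\ge1$ and sum over $Q_n,Q_{n-1},\dots,Q_1$ in turn, using \eqref{gap}. By orthogonality, for large $b$,
\[
\sup_J\|L_J\|_{L^2(\nu^\otimes)}^2\le\sum_{n\ge0}(C/b)^n\le4 .
\]
Each coordinate of $y^J$ equals that of $y$ for large $J$. Hence $\P(y\in\Gamma)\le2\nu^\otimes(\Gamma)^{1/2}$ for every set $\Gamma$ that depends on finitely many coordinates. By the monotone class theorem, this holds for all measurable $\Gamma$. This proves \eqref{goal}. \eop

\subsection{Proof of Proposition \ref{Psing}}

\noindent\textbf{Step 1) A criterion.} Let $F(y)$ be a Lipschitz function, or a polynomial of degree two, of finitely many increments of a path $y$ on $\R$. Put
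\[
S_J(y,t)=\sum_{j=1}^JF\big(4^{jH}y(t+4^{-j}\cdot)\big).
\]
We claim that $(H,c)$ is not hidden if, for some real $\theta$,
\begin{equation}\label{crit}
\E F(cB_0+|B|)>\theta\qquad\text{and}\qquad\P\big(S_J(vB,0)\ge\theta J\big)\le e^{-6J}\quad\text{for all }J\ge1 .
\end{equation}

Call $t\in(0,1)$ \emph{exceptional} for $y$ if $\limsup_JS_J(y,t)/J>\theta$. Finitely many terms of $S_J$ play no role, so this property depends only on the increments of $y$ on $[0,1]$. The set of paths with an exceptional time is analytic, hence universally measurable.

Since $256<e^6$, the Borel--Cantelli lemma shows that almost surely, for large $J$, we have $S_J(vB,t)<\theta J$ for all $t\in256^{-J}\mathbb Z\cap[0,1]$. The path of $B$ is locally H\"older of order $2H/3$. So for $t,t'\in[0,1]$ with $|t-t'|\le256^{-J}$,
\[
|S_J(vB,t)-S_J(vB,t')|=O\big(J\,4^{2JH}\,256^{-2JH/3}\big)=o(1).
\]
Thus $vB$ almost surely has no exceptional time.

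For fixed $t$, the terms of $S_J(cB_0+|B-B(t)|,t)$ form a stationary sequence with mean $\E F(cB_0+|B|)>\theta$. Their joint law does not depend on $t$. By Birkhoff's theorem, $t$ is exceptional for $cB_0+|B-B(t)|$ with positive probability. By Fubini's theorem, the set $\Lambda$ of such $t\in(0,1)$ has positive Lebesgue measure with positive probability. In that case $B(\Lambda)$ has positive measure, by (F3). So $-\zeta\in B(\Lambda)$ with positive probability, and then $cB_0+|\zeta+B|$ has an exceptional time. The claim follows.

\medskip\noindent\textbf{Step 2) Cases (i) and (ii).} Let $H\le2/3$. For an integer $N$, take
\[
F(y)=\sum_{k=1}^Nk^{-H}\big[v^2-(y(k+1)-y(k))^2\big],\qquad \Sigma_N=\sum_{k=1}^Nk^{-2H}.
\]
Since $(x-y)^2-(|x|-|y|)^2=4|xy|\I_{\{xy<0\}}$, we have
\[
\E F(cB_0+|B|)=4\sum_{k=1}^Nk^{-H}\,\E\big[|B(k)B(k+1)|\,\I_{\{B(k)B(k+1)<0\}}\big].
\]
The standard normal variables $k^{-H}B(k)$ and $B(k+1)-B(k)$ have correlation $((k+1)^{2H}-k^{2H}-1)/(2k^H)$, which lies in $[-0.5,0.85]$. So the event $\{B(k)\in[\frac12,1],\ B(k+1)-B(k)\in[-3,-2]\}$ has probability at least an absolute positive constant times $k^{-H}$. Hence $\E F(cB_0+|B|)>\delta_1\Sigma_N$ for an absolute constant $\delta_1>0$.

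Let $X_{j,k}=4^{jH}\big(B((k+1)4^{-j})-B(k4^{-j})\big)$. For $l\ge0$ and $h=4^{-l}$, put
\[
\Gamma_l(k,k'):=(\E X_{j,k}X_{j+l,k'})^2=h^{-2H}\big(\psi(u+h)-\psi(u)\big)^2,
\]
where $u=k'h-k$ and $\psi(u)=\frac12(|u|^{2H}-|u-1|^{2H})$. We bound the $\ell^2$ operator norm $\|\Gamma_l\|$ by Schur's test.

For $1/2\le H\le2/3$, we have $|\psi'(u)|\le C(1+|u|)^{-2/3}$. Therefore $\sum_k\Gamma_l\le Ch^{2-2H}$ and $\sum_{k'}\Gamma_l\le Ch^{1-2H}$. This gives $\|\Gamma_l\|\le Ch^{3/2-2H}\le Ch^{1/6}$, with $C$ absolute.

For $H<1/2$, we have $|\psi(u+h)-\psi(u)|\le Ch^{2H}(1+|u|)^{-1}$, so $\sum_k\Gamma_l\le Ch^{2H}$. The covariance matrix of $(X_{j+l,k'})_{k'\in\mathbb Z}$ has norm at most $2$, because its off-diagonal entries are negative and sum to $-1$ in each row. By duality, $\sum_{k'}\Gamma_l\le2$. This gives $\|\Gamma_l\|\le Ch^H$.

Let $\lambda_i\ge0$ be the eigenvalues of the covariance matrix of $(k^{-H/2}X_{j,k})_{j\le J,\,k\le N}$. In both cases,
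\[
\sum_i\lambda_i^2\le2J\Sigma_N\sum_{l\ge0}\|\Gamma_l\|\le C_HJ\Sigma_N ,
\]
where $C_H$ is bounded on $[1/2,2/3]$. The variable $S_J(vB,0)$ has the law of $v^2\sum_i\lambda_i(1-\zeta_i^2)$, and $\E e^{t(1-\zeta^2)}\le e^{t^2}$ for $t\ge0$. Chernoff's bound yields
\[
\P\big(S_J(vB,0)\ge\delta_1\Sigma_NJ\big)\le\exp\Big(-\frac{\delta_1^2\Sigma_NJ}{4C_Hv^4}\Big).
\]
So \eqref{crit} holds as soon as $\Sigma_N\ge24C_Hv^4/\delta_1^2$. As $N\to\infty$, the sum $\Sigma_N$ tends to infinity if $H\le1/2$, and to a limit larger than $1/(2H-1)$ otherwise. This proves (i) and (ii).

\medskip\noindent\textbf{Step 3) Cases (iii) and (iv).} Let $H\ge1/2$ and take $F(y)=y(1)+y(-1)-2y(0)$. Then $\E F(cB_0+|B|)=2\sqrt{2/\pi}>1$. By the spectral representation of fBm,
\[
\operatorname{Var}S_J(B,0)=\frac{\Gamma(1+2H)\sin(\pi H)}{2\pi}\int_\R\Big(\sum_{j=1}^J4^{jH}\big(2-2\cos(4^{-j}\omega)\big)\Big)^2\frac{d\omega}{|\omega|^{1+2H}} .
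\]
The sum is at most $C\min(\omega^2,|\omega|^H,4^{JH})$. So the variance is at most $C(1-H)J$, with $C$ absolute. The Gaussian tail bound now gives \eqref{crit} with $\theta=1$ when $12Cv^2(1-H)\le1$. This proves (iii).

For (iv), note that $|U|$ has the same minimum on $[0,1/3]$ and on $[2/3,1]$ with positive probability. For $U$ this event is null. Indeed, let $f$ be smooth, equal to $0$ on the first interval and to $1$ on the second. The event is null for $U+\zeta f$, and $U+\zeta f\sim U$.

\medskip\noindent\textbf{Step 4) Decoupling of scales.} Let $h$ be a step function on $[1,2]$, and let $g\in C^1[1,2]$. On $[1,2]$ we can write $g=\Psi'$, with $\Psi$ compactly supported and $\|\Psi\|_2\le C\|g\|_{C^1}$. The variance of $\int h\,dB$ is a positive multiple of $\int|\hat h(\omega)|^2|\omega|^{1-2H}d\omega$. Plancherel's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
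\Big|\int hg\Big|\le C\,\Big\|\int h\,dB\Big\|_{L^2}\|g\|_{C^1}.
\end{equation}
Let $\tilde h$ be another step function on $[1,2]$, and let $\varepsilon\le1/4$. Put $N=\int h\,dB$ and $\tilde N=\varepsilon^{-H}\int\tilde h(u/\varepsilon)\,dB(u)$. Then
\[
\E N\tilde N=H(2H-1)\,\varepsilon^{1-H}\int_1^2\!\!\int_1^2h(t)\tilde h(u)(t-\varepsilon u)^{2H-2}\,du\,dt .
\]
Each partial derivative of the kernel is bounded uniformly in $\varepsilon$. Applying \eqref{dual} in each variable gives $|\E N\tilde N|\le C\varepsilon^{1-H}\|N\|_{L^2}\|\tilde N\|_{L^2}$.

By scaling, linear combinations of increments on $[4^{-j},2\cdot4^{-j}]$ and on $[4^{-k},2\cdot4^{-k}]$ have correlation at most $C4^{-|j-k|(1-H)}$ in absolute value. So finite vectors of increments on these intervals satisfy the hypothesis of (F2) with $p=1+2C\sum_{l\ge1}4^{-l(1-H)}$. This $p$ does not depend on the increments chosen, and it is locally bounded in $H$.

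\medskip\noindent\textbf{Step 5) Openness.} Suppose that $(H,c)$ is not hidden. By Lemma \ref{Lbasic}(b) and stationarity, the increments of $cB_0+|B|$ on $[1,2]$ are not absolutely continuous with respect to those of $vB$. Let $2\delta>0$ be the mass of the singular part. Choose $p$ so that Step 4 applies on a neighborhood of $H$, and put $\lambda=7/\delta$.

Approximate the indicator of a Gaussian null set carrying the singular part, in $L^1$ of the sum of the two laws. We obtain a Lipschitz function $F$ of finitely many increments on $[1,2]$ such that $0\le F\le1$ and
\[
\E F(cB_0+|B|)>\delta,\qquad \E F(vB)<e^{-p\lambda}.
\]
Both expectations are continuous in $(H,c)$, so both inequalities hold on a neighborhood of this pair. On that neighborhood, (F2) gives
\[
\E e^{\lambda S_J(vB,0)}\le\big(\E e^{p\lambda F(vB)}\big)^{J/p}\le\big(1+e^{p\lambda}\,\E F(vB)\big)^J\le2^J .
\]
Hence $\P(S_J(vB,0)\ge\delta J)\le2^Je^{-7J}\le e^{-6J}$. So \eqref{crit} holds throughout the neighborhood. \eop

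\subsection{Proof of Theorem \ref{Ttwo}}

We begin with the zero--one argument, in a form that covers both models.

\begin{Lem}\label{Lrec}
Let $U_1,\dots,U_k$, $k\ge2$, be independent copies of $U$, or let $k=2$ and $(U_1,U_2)=(U,-U)$. Let $U_0$ be a further independent copy, and let $a\ge0$. Assume that $(U_1\vee U_2+aU_0)^\circ$ is not absolutely continuous with respect to $\sqrt{1+a^2}\,B$. Put $Y=\bigvee_{i=1}^kU_i+aU_0$, and let $\T$ be its tie set. Then there is a measurable map $\cR$, not depending on $k$, such that $\cR(Y)=\T$ and $\cR(\sqrt{1+a^2}\,U)=\emptyset$ almost surely.
\end{Lem}

\noindent\emph{Proof.} \textbf{Step 1) The map.} Choose a Borel set $\mathcal N$ that is null for $\sqrt{1+a^2}\,B$ and has positive probability for $(U_1\vee U_2+aU_0)^\circ$. For a cell $Q\subset[0,1]$ with left endpoint $t_Q$, put
\[
y^Q(u)=\ell_Q^{-H}\big(y(t_Q+\ell_Qu)-y(t_Q)\big),\qquad u\in[0,1].
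\]
Call $Q$ \emph{marked} for $y$ if $y^Q\in\mathcal N$. Let $\cR(y)$ be the set of $t$ such that every neighborhood of $t$ contains a marked cell. This is a closed set that depends measurably on $y$.

By scaling and Lemma \ref{Lbasic}, almost surely no cell is marked for a process with the law of $\sqrt{1+a^2}\,U$. Near a time outside $\T$, the process $Y$ coincides with one of the processes $U_i+aU_0$, which have this law. Hence $\cR(Y)\subset\T$.

Almost surely $0,1\notin\T$. So it remains to consider a fixed open interval $I\subset(0,1)$ and the event $E_I$ that $I$ contains a cell marked for $Y$. We must show that $E_I$ holds almost surely on $\{\T\cap I\ne\emptyset\}$.

\medskip\noindent\textbf{Step 2) Every time has infinitely many regular scales.} Let $\Xi_j(t)$ be the sum of the $\xi_{i,P}$ over $0\le i\le k$ and over three cells $P$ of level $j$: the one that contains $t$ and its two neighbors. For fixed $t$, these variables are i.i.d.\ and have exponential moments. The vector $(\Xi_j(t))_{j\le J}$ depends on $t$ only through its cell of level $J$. By Chernoff's bound and the Borel--Cantelli lemma, there is a constant $A_1$ such that almost surely, for large $J$,
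\[
\sup_{t\in[0,1]}\sum_{j\le J}\Xi_j(t)\le A_1J .
\]
The same bound follows, with another constant $A_2$, for
\[
\tilde\Xi_j(t)=\sum_{l\ge0}2^{-|l-j|\min(H,1-H)}\,\Xi_l(t).
\]
Thus, almost surely, every $t\in[0,1]$ satisfies $\tilde\Xi_j(t)\le2A_2$ for infinitely many $j$.

For a cell $Q$ of level $j$, put $F_i(u)=\ell_Q^{-H}D_{i,j}(t_Q+\ell_Qu)$, $u\in[0,1]$. If $t\in Q$, then
\[
\|F_i-\ell_Q^{-H}U_i(t)\|_{C^2[0,1]}\le C\,\tilde\Xi_j(t).
\]
Let $\Omega_j$ be the event that there are a cell $Q\subset I$ of level $j$ and distinct $i_1,i_2\ge1$ such that, with $z=(F_{i_1}(0)+F_{i_2}(0))/2$,
\[
\|F_{i_1}-z\|_{C^2},\ \|F_{i_2}-z\|_{C^2},\ \|F_0-F_0(0)\|_{C^2}\le A_3,\qquad F_i\le z+A_3\ \text{ for all }i\ge1 .
\]
Apply the preceding bounds at a point of $\T\cap I$. For a suitable constant $A_3$, they show that $\Omega_j$ occurs infinitely often, almost surely on $\{\T\cap I\ne\emptyset\}$.

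\medskip\noindent\textbf{Step 3) Conclusion.} Let $\mathcal F_j$ be generated by the $G_{i,P}$ with $j(P)<j$. Then $\Omega_j\in\mathcal F_j$. On $\Omega_j$, choose $Q$, $i_1$ and $i_2$ in an $\mathcal F_j$-measurable way. Given $\mathcal F_j$, the processes $\tilde U_i=\ell_Q^{-H}U_i^{(j)}(t_Q+\ell_Q\cdot)$ have the joint law of the $U_i$.

Fix $L$ such that the set of triples of paths
\[
\Gamma=\{(f_0,f_1,f_2):\ (f_1\vee f_2+af_0)^\circ\in\mathcal N,\ \min f_1\ge-L\}
\]
has probability $\pi_0>0$ for $(U_0,U_1,U_2)$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, the shifted triple
\[
\big(F_0-F_0(0)+\tilde U_0,\ F_{i_1}-z+\tilde U_{i_1},\ F_{i_2}-z+\tilde U_{i_2}\big)
\]
lies in $\Gamma$ with conditional probability at least $\pi_0^2e^{-CA_3^2}$. When $U_2=-U_1$, we have $z=0$ and $F_2=-F_1$, so the shift is again admissible. Independently of this triple, all the remaining $\tilde U_i$ stay below $-L-A_3$ on $[0,1]$ with a fixed positive probability. If both events occur, then $Q$ is marked for $Y$.

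So $\P(E_I\mid\mathcal F_j)$ is bounded below on $\Omega_j$ by a positive constant. By L\'evy's zero--one law, $\P(E_I\mid\mathcal F_j)\to\I_{E_I}$ almost surely. Hence $E_I$ holds almost surely when $\Omega_j$ occurs infinitely often. \eop

We can now prove the theorem. If $(H,c)$ is hidden and $c'>c$, then adding an independent copy of $\sqrt{c'^2-c^2}\,B$ shows that $(H,c')$ is hidden. By Propositions \ref{Pac} and \ref{Psing}, there is therefore $c_*(H)\in(0,\infty]$ such that $(H,c)$ is hidden exactly when $c\ge c_*(H)$. The function $c_*$ is lower semicontinuous, and it is finite exactly when $H>1/2$. Put
\[
\rho_*(H)=1-\frac2{1+c_*(H)^2}.
\]
The bound \eqref{bounds} follows from cases (ii) and (iii) of Proposition \ref{Psing}, together with the trivial bound $1-\rho_*\le2$.

Let $c^2=(1+\rho)/(1-\rho)$. By Lemma \ref{Lbasic}(b), the pair $(vM,\T)$ is equivalent in law to the pair formed by $cU_0+|U|$ and the zero set of $U$ in $[0,1]$. If $\rho<\rho_*(H)$, Lemma \ref{Lrec} with $(U_1,U_2)=(U,-U)$ and $a=c$ gives (R).

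If $\rho\ge\rho_*(H)$, then \eqref{hid} gives $M\ll M^G$. Conversely, given $(\zeta_1,B_+,B_-)$, we have $M=\zeta_1+B_+$ with positive probability. Hence $M^G\ll M$, and (E) holds. \eop

\subsection{Proof of Theorem \ref{TBR}}

Let $U_0,U_1,\dots$ be independent copies of $U$, and put $Y_k=\bigvee_{i=1}^kU_i+aU_0$. The process $Y_2$ has the law of $(cU_0+|U|)/\sqrt2$ with $c^2=1+2a^2$. This value of $c$ corresponds to $\rho=a^2/(1+a^2)$.

\medskip\noindent\textbf{Step 1) From two storms to $k$ storms.} Assume that $(H,c)$ is hidden. Then $H>1/2$ and $Y_2\ll\sqrt{1+a^2}\,U$. We show that $Y_k\ll Y_2$ for every $k\ge2$.

Almost surely, no three of the $U_i$ meet on $[0,1]$. Indeed, $(U_1-U_2,U_1-U_3)$ has a bounded density at each time and is H\"older of some order $\beta>1/2$. A zero would make it $O(n^{-\beta})$ at one of the times $1/n,2/n,\dots,1$. For a given bound on the H\"older constant, this has probability $O(n^{1-2\beta})$, which tends to $0$.

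Also, almost surely there is no tie at a rational time. By compactness, there almost surely exist rationals $0=t_0<\dots<t_m=1$, rationals $\delta,\varepsilon>0$ and injections $\pi_1,\dots,\pi_m:\{1,2\}\to\{1,\dots,k\}$ with the following properties.

\begin{itemize}
\item[($\alpha$)] On $[t_{l-1},t_l]$ we have $\bigvee_{i=1}^kU_i=U_{\pi_l(1)}\vee U_{\pi_l(2)}$.
\item[($\beta$)] The intervals $[t_l-\delta,t_l+\delta]$, $0<l<m$, are disjoint and lie in $(0,1)$. On the $l$-th one, a single storm exceeds all the others by at least $\varepsilon$. Its index is $\pi_l(\iota_l)=\pi_{l+1}(\iota_l)$ for some $\iota_l\in\{1,2\}$.
\end{itemize}

The last condition is obtained by ordering the pairs one after another, since the leader at $t_l$ belongs to both adjacent pairs.

Fix one of the countably many choices of these data, and an integer $J$ with $2^{1-J}<\delta$. For a cell $Q$, let $l(Q)$ be the index with $x_Q\in[t_{l-1},t_l)$, where the first and last intervals are extended to half-lines. Take a smooth partition of unity $(\omega_l)$ on $[0,1]$ such that $\omega_l$ vanishes at distance $\delta$ or more from $[t_{l-1},t_l]$. For $\iota=1,2$, put
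\[
\hat U_\iota=\sum_{l=1}^m\omega_lD_{\pi_l(\iota),J}+\sum_{j(Q)\ge J}G_{\pi_{l(Q)}(\iota),Q} .
\]
The second sums, for $\iota=1$ and $\iota=2$, are independent copies of $U^{(J)}$. They are independent of the first sums, which are smooth. By Lemma \ref{Lbasic}(a), we have $\hat U_1\vee\hat U_2+aU_0\sim Y_2$.

Consider the event on which ($\alpha$) and ($\beta$) hold and
\[
\sup_{[0,1]}\ \sum_{i=1}^k\ \sum_{j(Q)\ge J}|G_{i,Q}|<\varepsilon/2 .
\]
On the part of $[t_{l-1},t_l]$ outside the intervals in ($\beta$), we have $\hat U_\iota=U_{\pi_l(\iota)}$. On $[t_l-\delta,t_l+\delta]$, the process $\hat U_{\iota_l}$ equals the leading storm, and the other process lies strictly below it. So $\hat U_1\vee\hat U_2+aU_0=Y_k$ on this event. Countably many such events cover almost the whole probability space, and therefore $Y_k\ll Y_2$.

\medskip\noindent\textbf{Step 2) The Poisson system.} The number of $i$ with $\max_{[0,1]}Z_i\ge x$ is Poisson with mean $e^{-x}\,\E\exp(\sigma\max_{[0,1]}B)<\infty$. Hence, almost surely, for large $k$ the first $k$ storms have the same maximum and the same tie set as the whole system.

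Put $Z_i'=Z_i/\sigma-a\zeta$ and $B_0'=B_0+\zeta$. The starting points of $B_0',Z_1',\dots,Z_k'$ have a joint density and are independent of the increments. By Lemma \ref{Lbasic}(b),
\[
(B_0',Z_1',\dots,Z_k')\ll(U_0,U_1,\dots,U_k).
\]
Moreover, almost surely for large $k$,
\[
\tilde X(t):=\frac{X(t)}\sigma+\frac\sigma2\,t^{2H}=\bigvee_{i=1}^kZ_i'(t)+aB_0'(t).
\]
The function $|t|^{2H}$ times a smooth cutoff has Fourier transform $O(|\omega|^{-1-2H})$, so it belongs to $\cH$. The drift therefore does not change the Gaussian measure class.

If $(H,c)$ is not hidden, the map of Lemma \ref{Lrec}, applied to $\tilde X$, gives (R).

If $(H,c)$ is hidden, Step 1 gives $\tilde X\ll\sqrt{1+a^2}\,U$, hence $X\ll X^G$. Conversely, given $(Z_1,B_0)$, the number of other storms that reach $Z_1$ on $[0,1]$ is Poisson with finite mean. It is thus zero with positive probability, so $Z_1/\sigma+aB_0\ll\tilde X$. Since $\log R_1$ has a positive density, $Z_1/\sigma+aB_0\sim\sqrt{1+a^2}\,U$. Hence $X^G\ll X$, and (E) holds. \eop

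\subsection{Proof of Corollary \ref{Cor}}

(a) By Theorem \ref{Ttwo}, we have $\rho_*(H)>0$ on a set of the stated form. Apply Theorem \ref{TBR} with $a=0$.

(b) Choose $a>0$ for which (E) holds. In the representation \eqref{wn} of $\varepsilon B'$, the variance at scale $r$ has a weight proportional to $r^{2H'-2}$. For large $J$, this weight exceeds $a^2\sigma^2r^{2H-2}$ for all $r\le2^{-J}$. Hence $\varepsilon B'$ has the law of $a\sigma(U_0^{(J)})^\circ+V'$, where $V'$ is an independent continuous Gaussian process. By Lemma \ref{Lbasic}, $(U_0^{(J)})^\circ\sim B_0$. Therefore
\[
\log\eta+\varepsilon B'\ \sim\ \log\eta+a\sigma B_0+V'\ \sim\ \zeta+\sigma B+a\sigma B_0+V'\ \sim\ \zeta+\sigma B+\varepsilon B' .
\]
\eop

\section*{References}
\begin{small}
\begin{description}
\item Arias-Castro, E., Cand\`es, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.
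\item Berger, N. and Peres, Y. (2013). Detecting the trail of a random walker in a random scenery. \emph{Electron. J. Probab.} 18.
\item Bourdaud, G. and Meyer, Y. (1991). Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.} 97, 351--360.
\item Brown, B.M. and Resnick, S.I. (1977). Extreme values of independent stochastic processes. \emph{J. Appl. Probab.} 14, 732--739.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.
\item Chenavier, N. and Robert, C.Y. (2022). Fixed-domain asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields. arXiv:2209.09296.
\item Chenavier, N. and Robert, C.Y. (2025a). Limit theorems for squared increment sums of the maximum of two isotropic fractional Brownian fields under fixed-domain asymptotics. arXiv:2502.12184.
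\item Chenavier, N. and Robert, C.Y. (2025b). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown--Resnick random fields over a fixed-domain. arXiv:2503.05880.
\item Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} 7, 913--934.
\item Davison, A.C., Padoan, S.A. and Ribatet, M. (2012). Statistical modeling of spatial extremes. \emph{Statist. Sci.} 27, 161--186.
\item Dombry, C. and Kabluchko, Z. (2018). Random tessellations associated with max-stable random fields. \emph{Bernoulli} 24, 30--52.
\item Geman, D. and Horowitz, J. (1980). Occupation densities. \emph{Ann. Probab.} 8, 1--67.
\item Giacomin, G., Lacoin, H. and Toninelli, F.L. (2010). Marginal relevance of disorder for pinning models. \emph{Comm. Pure Appl. Math.} 63, 233--265.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
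\item Junk, S. and Lacoin, H. (2024). Strong disorder and very strong disorder are equivalent for directed polymers. arXiv:2402.02562.
\item Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.
\item Oswald, P. (1992). On the boundedness of the mapping $f\to|f|$ in Besov spaces. \emph{Comment. Math. Univ. Carolin.} 33, 57--66.
\item Podolskij, M. and Rosenbaum, M. (2018). Comment on: Limit of random measures associated with the increments of a Brownian semimartingale. \emph{J. Financial Econometrics} 16, 588--598.
\item Robert, C.Y. (2020). Power variations for a class of Brown--Resnick processes. \emph{Extremes} 23, 215--244. (Preprint, 2018.)
\item Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270, 3224--3261.
\end{description}
\end{small}

\end{document}
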